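\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\DF}{\mathcal{DF}_{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Re-routing under Transient Failures:\\ Polynomial Queues in Adversarial Routing with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study queue sizes in the adversarial model with delayed feedback of Chlebus, Cholvi, and Kowalski, as defined by its per-link admissibility condition, with no bound on how long a link may stall.
If packets must follow their assigned paths, then on some networks every protocol needs exponential queues, at every positive injection rate.
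We show that queues become polynomial once the protocol may re-route.
For $k$ destinations, $m\ge 2k$ links, rate $r\le 1$, burstiness~$b$ and feedback delay~$\delta$, the optimal worst-case number of queued packets is $\Theta(km(b+r\delta))$, provided links learn of the paths at injection.
A distributed protocol loses only a further factor $O(m)$; its control messages cross the faulty links, and their failures count as stalls.
For $r<1$, we give a local balancing protocol that ignores the paths and still has polynomial queues.
When it is tuned to the adversary's parameters, its queues are nearly linear in $1/(1-r)$, and we prove that this dependence is optimal, up to logarithmic factors, for protocols that do not see the paths.
With centralized link scheduling, the same protocol has polynomial queues in the adversarial wireless model of Lim, Jung, and Andrews, who proved an exponential bound for Max-Weight.
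\end{abstract}

\section{Introduction}

We consider routing in networks whose links fail and recover under the control of an adversary.
A failed transmission produces feedback, which after some delay reduces the traffic that may be injected through the link.
Chlebus, Cholvi, and Kowalski~\cite{CCK} proposed this model to represent congestion control in adversarial queuing, and they identified scheduling policies that are stable in it.

Their work leaves two questions.
The first is how much memory stability takes.
Their proof relies on a bound on the fraction of stalled rounds, and it does not give queues of polynomial size.
The second is whether packets should be re-routed around a temporary failure.
They raise this question in~\cite[Section~5]{CCK} and show that detours chosen by the adversary can make every policy unstable, because re-routed packets escape the admissibility condition.

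We show that the answer to the first question depends on the second.
When stalls may be arbitrarily long, polynomial queues are impossible without re-routing.
When the protocol chooses the detours, they are possible in every network and at every rate up to and including~$1$.

\paragraph{Our contributions.}

Let the network have $n$ nodes, $m$ links and $k$ destinations.
For an adversary with rate~$r$, burstiness~$b$ and feedback delay~$\delta$, put $\beta=b+r\delta$ and $\varepsilon=1-r$.
The \emph{backlog} of an execution is the supremum of the number of packets in the network at the end of a round.
Packets are never dropped.
As a baseline, we observe that fixed paths force backlog $2^{\Omega(m)}$ on some networks (Proposition~\ref{prop:fixed}).
The main results are two protocols that re-route, each with a lower bound.

The first protocol uses the paths supplied by the adversary, but lets packets with a common destination take over each other's transmissions.
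It needs no knowledge of $r$, $b$ or~$\delta$, and works for all $r\le1$.
If a link learns of each path through it at injection, the backlog is $O(km\beta)$.
If this information has to travel over the faulty links, in messages whose failures count as stalls, the backlog is $O(km^2\beta)$; it stays polynomial with only one counter per message (Theorem~\ref{thm:exchange}).
For $m\ge2k$, the bound $O(km\beta)$ is optimal even among protocols that know the future (Theorem~\ref{thm:tight}).

The second protocol does not look at the paths, and a link decides from the queue lengths at its two ends.
For every $r<1$ its backlog is polynomial in $n$, $m$, $\beta$ and $1/\varepsilon$.
When it is tuned to $r$ and~$\beta$, the dependence on these is $O(\beta\varepsilon^{-1}\log(2/\varepsilon))$ (Theorem~\ref{thm:balance}).
The proof allows variable link rates and arbitrary interference, when the rates are chosen centrally.
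It therefore gives polynomial queues in the wireless model of~\cite{LJA} (Corollary~\ref{cor:wireless}).
If runs of stalls have bounded length, a variant delivers every packet in polynomial time (Corollary~\ref{cor:latency}).
Finally, every protocol that does not see the paths needs backlog $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ on a network with two destinations and $O(\log(1/\varepsilon))$ links (Theorem~\ref{thm:blind}).

\paragraph{The related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
For reliable links, fixed paths and $r<1$, polynomial bounds were obtained by a randomized protocol in~\cite{AAFLLK} and by a deterministic distributed one in~\cite{AFGZ}.
Gamarnik~\cite{Gam} proved that stability is attainable at $r=1$.
Stability along fixed paths with changing capacities or failures was studied in~\cite{BOR,ABDSF,AZ07,CCK}.

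Routing by balancing queues goes back to Tassiulas and Ephremides~\cite{TE} and to Awerbuch and Leighton~\cite{AL}, who used steep convex potentials to route fixed demands in dynamic networks.
Aiello et al.~\cite{AKOR} obtained polynomial queues and delivery times for adversarial traffic in static networks at $r<1$.
Awerbuch et al.~\cite{ABBS} and Anshelevich et al.~\cite{AKK} treated routing to one destination in dynamic networks at $r=1$.
Awerbuch, Brinkmann, and Scheideler~\cite{ABS} handled many destinations by dropping a fraction of the packets.

The closest work concerns many destinations, dynamic networks and no dropping.
Andrews, Jung, and Stolyar~\cite{AJS} proved that the Max-Weight protocol is stable there below the critical load.
Lim, Jung, and Andrews~\cite{LJA} extended this to interfering links.
Their bound is exponential in the size of the network, and they show that Max-Weight can have exponential queues.
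We know of no earlier polynomial bound in this generality.

Several of our tools have precedents.
Sinha and Modiano~\cite{SM} used virtual queues that a packet joins at all its links at once, and Andrews and Zhang~\cite{AZ05} scheduled a single transmitter by tracking a reference schedule.
Our control tables are merged like vector clocks~\cite{Mat}.
An invariant that bounds every set of queues by a function of its size appears in~\cite{AKK}; we use one to separate long queues from short ones.
The encoding of linear equations by two commodities in Section~\ref{sec:blind} follows an idea of Itai~\cite{Itai}.

\section{The adversarial model with feedback and re-routing}
\label{sec:model}

A network is a directed graph, possibly with parallel links, in which $k$ nodes may serve as destinations.
Let $\Delta$ be the largest number of links incident with a node.
A round consists of an injection step followed by a transmission step.
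The adversary gives each injected packet a path from its source to its destination.
We take these paths to be simple, since erasing cycles only lowers the loads of links.
A packet with destination $c$ is a \emph{$c$-packet}.

In a transmission step each link may send one message, containing at most one packet and possibly control information.
The adversary may \emph{stall} the message.
Then nothing crosses the link, and the sender knows this and keeps the packet.
We put $w_e(t)=1$ if link $e$ is stalled in round~$t$, and $w_e(t)=0$ otherwise.
A silent link is not stalled.
A failure of any duration, even a permanent one, is represented by stalling all messages while it lasts.

Every stall produces a notification, which arrives after a delay between $0$ and~$\delta$ chosen by the adversary.
A notification for $e$ marks as \emph{reactive} the first unmarked round not earlier than its arrival.
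Let $s_e(t)$ be the indicator of these rounds.
For an interval $T$ of rounds, let $I_e(T)$ count the packets injected during $T$ with $e$ on their paths.
The model $\DF$ of~\cite{CCK} is defined by the \emph{admissibility condition}
\begin{equation}
\label{eq:adm}
I_e(T)\le r\sum_{t\in T}\bigl(1-s_e(t)\bigr)+b\qquad\text{for all $e$ and $T$},
\end{equation}
where $0<r\le1$, and $b$ and $\delta$ are positive integers.

Let $U_e(T)$ be the number of rounds of $T$ in which $e$ is not stalled.
The next fact is from~\cite[Lemma~2 and the proof of Lemma~3]{CCK}; we include a short proof.

\begin{lemma}
\label{lem:load}
For every link $e$ and interval $T$,
\begin{equation}
\label{eq:load}
I_e(T)\le r\,U_e(T)+\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the stalled rounds of~$e$.
The $i$th earliest notification arrives in $[t_i,t_i+\delta]$.
By induction, the $i$th reactive round lies in the same interval.
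Thus every stall in~$T$, except those in its last $\delta$ rounds, is matched with its own reactive round in~$T$.
So $\sum_{t\in T}s_e(t)\ge\sum_{t\in T}w_e(t)-\delta$, and~\eqref{eq:adm} gives the claim.
\end{proof}

The paper~\cite{CCK} also describes the adversary by token buckets, where a stalled packet additionally charges the links ahead of it.
Inequality~\eqref{eq:load} holds for that adversary too, since each stall at $e$ is charged to the bucket of $e$ within $\delta$ rounds.
Our upper bounds use only~\eqref{eq:load}.
Our lower bounds are proved for condition~\eqref{eq:adm}, without the additional charges.

\paragraph{Re-routing.}

A protocol that \emph{re-routes} may send a $c$-packet over any link $(u,v)$ such that $u\ne c$ and $c$ is reachable from~$v$.
We call such a link \emph{usable} for~$c$.
Admissibility always refers to the original paths.
A protocol is \emph{path-blind} if all it learns about the path of a packet is its source and destination.

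In the lower bounds, the adversary declares each link \emph{open} or \emph{closed} in each round, and stalls exactly the messages on closed links.
If notifications are immediate, then only closed rounds can be reactive.
In that case~\eqref{eq:adm} holds, whatever the protocol does, as soon as
\begin{equation}
\label{eq:open}
I_e(T)\le r\cdot|\{t\in T: e\text{ is open in round }t\}|+b\qquad\text{for all $e$ and $T$}.
\end{equation}

\section{Routing along fixed paths}

We first show that no scheduling policy can give polynomial queues by itself.
The stalls in the construction are finite but exponentially long.

\begin{proposition}
\label{prop:fixed}
For every $d\ge1$ there is an acyclic network with $2d$ links and one destination on which, for all $r$, $b$ and~$\delta$, an adversary in $\DF$ forces backlog $2^d$ on every protocol that keeps packets on their paths.
This holds even if the protocol knows the future.
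\end{proposition}

\begin{proof}
Take nodes $v_0,\dots,v_d$, with two links from $v_i$ to $v_{i+1}$ labeled $0$ and~$1$.
An integer $a=\sum_{i<d}a_i2^i$, with binary digits~$a_i$, determines the path that leaves $v_i$ by the link labeled~$a_i$.
The adversary runs stages $a=0,1,\dots,2^d-1$.
In stage~$a$, it opens exactly the links of path $a$ for $\lceil1/r\rceil$ rounds.
It then closes all links for one round and injects one packet with path~$a$.
Between two injections that use a link, the link is open for at least $1/r$ rounds, so~\eqref{eq:open} holds.

Suppose packet $a$ is delivered during these stages, and let $t_i$ be the stage in which it leaves~$v_i$.
Then $a<t_0\le t_1\le\dots\le t_{d-1}$, and digit $i$ of $t_i$ is~$a_i$.
If $\lfloor t_i/2^i\rfloor>\lfloor a/2^i\rfloor$, then, as these two integers have the same parity, $\lfloor t_i/2^{i+1}\rfloor>\lfloor a/2^{i+1}\rfloor$.
Induction on $i$ gives $\lfloor t_{d-1}/2^d\rfloor>0$, which is impossible.
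So all $2^d$ packets remain in the network.
\end{proof}

\section{Re-routing guided by the paths}
\label{sec:exchange}

In Proposition~\ref{prop:fixed}, each link has enough capacity, but the packets assigned to it arrive too late to use it.
We now let a link perform the transmissions assigned to it with any packets that have the right destination.

\subsection{Orders and exchanges}

The injection of a $c$-packet places one \emph{order} for $c$ on every link of its path.
Let $I_{e,c}$ be the number of orders for $c$ placed on $e$ so far.
A link may learn of its orders late.

\begin{definition}
The links have \emph{lag} $\Lambda$ if, after each injection step, the tail of each link $e$ knows integers $\hat I_{e,c}$, nondecreasing in time, such that $0\le\hat I_{e,c}\le I_{e,c}$ and $\sum_c(I_{e,c}-\hat I_{e,c})\le\Lambda$.
\end{definition}

Protocol \textsc{Exchange} keeps counters $S_{e,c}$ of served orders, initially zero.
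In a transmission step, a node does the following for each outgoing link~$e$ in turn.
\begin{enumerate}
\item[1)] It selects a destination $c$ with $S_{e,c}<\hat I_{e,c}$, if there is one. Otherwise it skips the next two items.
\item[2)] It attaches to $e$ a $c$-packet that it has not attached to another link in this round. If it has none, we say that it sends a \emph{blank} for~$c$.
\item[3)] If $e$ is not stalled in this round, it increments $S_{e,c}$.
\end{enumerate}
A blank is only a matter of accounting and need not be transmitted.
Since $S_{e,c}\le I_{e,c}$, no link ever carries more $c$-packets than the adversary has assigned to it.
This is what the adversarial detours of~\cite{CCK} lack.
In particular, only usable links are used.

Let $P_{e,c}=I_{e,c}-S_{e,c}$ count the pending orders, whether known to the link or not, and let $P_e=\sum_cP_{e,c}$.

\begin{lemma}
\label{lem:pending}
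If the links have lag $\Lambda$, then $P_e\le\Lambda+\beta+1$ at all times.
\end{lemma}

\begin{proof}
Fix a round $t$, and let $t_0\le t$ be the last round in which no destination was selected for~$e$, or $t_0=0$ if there is none.
Then $P_e\le\Lambda$ at the end of round~$t_0$.
In $T=(t_0,t]$, every round in which $e$ is not stalled serves an order.
By~\eqref{eq:load}, at the end of round $t$ we have $P_e\le\Lambda+I_e(T)-U_e(T)\le\Lambda+\beta$.
Before the transmission step of that round, $P_e$ is larger by at most~$1$.
\end{proof}

Each blank wastes an order and leaves some packet without one, and the number of blanks may be unbounded.
What we bound is the number of blanks that a node sends in excess of those it receives.

\begin{lemma}
\label{lem:exchange}
If the links have lag $\Lambda$, then \textsc{Exchange} has backlog at most $(k+1)m(\Lambda+\beta+1)$.
\end{lemma}

\begin{proof}
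Put $B=\Lambda+\beta+1$.
Fix a destination $c$ and a node $v\ne c$ of in-degree $d_v$.
Let $x$ be the number of $c$-packets at~$v$.
Let $P^{\rm out}$ and $P^{\rm in}$ be the numbers of pending orders for $c$ on the links leaving and entering~$v$.
Consider
\[
D=x-P^{\rm out}+P^{\rm in}.
\]
Initially $D=0$.
An injection at $v$ increments both $x$ and $P^{\rm out}$, and an injection whose path passes through $v$ increments both $P^{\rm out}$ and $P^{\rm in}$.
Neither changes~$D$.
Nor does an order served with a packet.
An order served with a blank lowers $D$ by $1$ if its link enters~$v$, and raises $D$ by $1$ if its link leaves~$v$.

Suppose $D$ increases in a transmission step, and take all quantities just before that step.
Let $a$ be the number of links for which $v$ selects~$c$, so that $a\le P^{\rm out}$.
As $v$ sends a blank for~$c$, it attaches all its $c$-packets and sends exactly $a-x$ blanks.
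The new value of $D$ is therefore at most
\[
D+a-x=a-P^{\rm out}+P^{\rm in}\le P^{\rm in}\le d_vB,
\]
by Lemma~\ref{lem:pending}.
Hence $D\le d_vB$ at all times, which gives $x\le P^{\rm out}+d_vB$.
Summed over all $v$ and~$c$, the first term is at most $mB$ and the second at most $kmB$.
\end{proof}

\subsection{Sending the orders over faulty links}

We now obtain a small lag with no communication outside the network.
A node $v$ keeps a table~$K_v$ with $nmk$ entries, initially zero.
The entry $K_v[s,e,c]$ is a lower bound on the number of orders for $c$ placed on $e$ by packets injected at~$s$.
Node $v$ keeps the entries with $s=v$ exact, and it uses $\hat I_{e,c}=\sum_sK_v[s,e,c]$ for its outgoing links.

Fix an integer $J$ with $1\le J\le nmk$.
For each outgoing link, a node repeatedly takes a copy of its current table, cuts it into $J$ pieces of at most $\lceil nmk/J\rceil$ entries, and sends these in order, one per round, repeating a piece if it is stalled.
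The receiver replaces each of its entries by the received one if that is larger.
Thus every link sends a message in every round, with or without a packet, and a failure of this message is a stall.

A link can be cut off from news for arbitrarily long.
The next lemma shows that it cannot miss many orders, because the stalls that block the news also block the injections.

\begin{lemma}
\label{lem:lag}
With these tables, the links have lag $m(\beta+2J)$.
\end{lemma}

\begin{proof}
Let $K_u(t)$ be the table of $u$ after the injection step of round~$t$, with $K_u(0)=0$.
Tables are nondecreasing in time.
Fix a node $v$ and a round~$t$.
For each node~$u$, let $L(u)$ be the largest $t'\le t$ such that $K_u(t')\le K_v(t)$ entrywise.
In particular, $L(v)=t$.

Consider a link $f=(u,u')$ with $L(u)<L(u')$.
Suppose $2J$ messages cross $f$ in the rounds strictly between $L(u)$ and $L(u')$.
They include a complete copy of the table of $u$ taken after round~$L(u)$.
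So $K_u(L(u)+1)\le K_{u'}(L(u'))\le K_v(t)$, contrary to the choice of~$L(u)$.
Hence the interval $T_f=(L(u),L(u')]$ satisfies $U_f(T_f)\le2J$, and $I_f(T_f)\le2J+\beta$ by~\eqref{eq:load}.

Now take a packet injected at $s$ in a round $t'\le t$, whose path uses a link leaving~$v$.
If $t'\le L(s)$, its orders are counted in $K_v(t)$.
Otherwise $L(s)<t'\le L(v)$, so the part of its path from $s$ to $v$ has a link $f=(u,u')$ with $L(u)<t'\le L(u')$.
The packet is then counted in $I_f(T_f)$.
Summing over $f$ shows that there are at most $m(\beta+2J)$ such packets.
\end{proof}

\begin{theorem}
\label{thm:exchange}
In every network and against every adversary in $\DF$ with $r\le1$, protocol \textsc{Exchange} has backlog
\begin{enumerate}
\item[(a)] at most $(k+1)m(\beta+1)$, if links learn of their orders at injection;
\item[(b)] $O(km^2(\beta+J))$, if they learn of them from the tables, sent in messages of at most $\lceil nmk/J\rceil$ counters whose failures count as stalls.
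\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exchange}, with $\Lambda=0$ for~(a) and with the lag of Lemma~\ref{lem:lag} for~(b).
\end{proof}

In~(b), the choice $J=1$ gives $O(km^2\beta)$.
For $J=nmk$, a message in round $t$ carries a single counter of $O(\log(t+\beta))$ bits.
The theorem bounds the number of packets in the network, which is the notion of stability in~\cite{CCK}.
It does not promise that every individual packet is delivered.

\subsection{A matching lower bound}

\begin{theorem}
\label{thm:tight}
For all $k\ge1$ and $m\ge2k$ there is a network with $m$ links and $k$ destinations on which, for all $r$, $b$ and~$\delta$, an adversary in $\DF$ forces backlog $km\beta/6$ on every protocol.
This holds even if the protocol re-routes and knows the future.
\end{theorem}

\begin{proof}
Take $m-k$ parallel \emph{middle} links from a node $u$ to a node~$v$, and one link from $v$ to each of the destinations $c_1,\dots,c_k$.
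Let $y=\max\{b,\lfloor r\delta\rfloor\}\ge\beta/3$ and $G=\delta+\lceil b/r\rceil$.

The adversary runs $k$ stages, during which the middle links are closed.
Stages are separated by pauses of $G$ rounds, during which these links are open.
The link to $c_i$ is open until stage $i$ ends, and then closed until the last stage ends.
In stage~$i$, each middle link $e$ has its own window of $\delta$ rounds, and consecutive windows are $G$ rounds apart.
In this window the adversary injects $y$ packets with path $e,(v,c_i)$.
It injects them at once if $y=b$; otherwise it injects $\lfloor rs\rfloor-\lfloor r(s-1)\rfloor$ of them in the $s$th round of the window.

Within a stage, the stalls of $e$ from the start of its window onward are reported exactly $\delta$ rounds late.
All other stalls are reported at once.
So no link gets two notifications in a round, and neither the window of $e$ nor the last $\lceil b/r\rceil$ rounds of a pause are reactive for~$e$.
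The link to $c_i$ has no reactive round until its last injection has been made.
Condition~\eqref{eq:adm} therefore holds inside each window.
Two windows that use the same link are separated by at least $b/r$ of its non-reactive rounds, which pay for one more term~$b$.
So~\eqref{eq:adm} holds for all intervals.

The packets of stage $i$ are still at $u$ when the link to $c_i$ closes.
At the end of the last stage, the network holds $k(m-k)y\ge km\beta/6$ packets.
\end{proof}

\section{Re-routing without the paths}
\label{sec:balance}

In this section $r<1$ and the protocol is path-blind.
We work in a more general model, which includes interference.

\subsection{Variable rates and the protocol}

Data is now divisible, and $I_e(T)$ measures its amount.
In round $t$ the adversary injects data and presents a nonempty compact set $\mathcal R(t)\subseteq[0,1]^m$ of rate vectors.
The protocol picks $\rho\in\mathcal R(t)$ and sends at most $\rho_e$ units over each link~$e$.

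\begin{definition}
\label{def:rates}
Let $\beta\ge1$ and $0<\rho_0\le1$.
The adversary is \emph{$(r,\beta,\rho_0)$-bounded} if, in each execution, the injected data can be split among simple paths, and vectors $\rho^*(t)\in\mathcal R(t)$ with all nonzero entries at least $\rho_0$ can be chosen, so that
\[
I_e(T)\le r\sum_{t\in T}\rho^*_e(t)+\beta\qquad\text{for all $e$ and $T$}.
\]
The protocol sees neither these paths nor these vectors.
\end{definition}

A \emph{queue} is a pair $(v,c)$ of a node and a destination with $v\ne c$.
Its length is $x_{v,c}$, and we put $x_{c,c}=0$.
Protocol \textsc{Balance} has two parameters: an exponent $\alpha\ge1$ and a nondecreasing \emph{margin} function $\mu(x)\ge\Delta$.
Define
\[
f^-(x)=\max\{x-\mu(x),0\}^\alpha,\qquad f^+(x)=(x+\mu(x))^\alpha .
\]
A transmission step is as follows.
\begin{enumerate}
\item[1)] For each link $e=(u,v)$, let $c_e$ maximize $f^-(x_{u,c})-f^+(x_{v,c})$ over the destinations $c$ for which $e$ is usable. The \emph{weight} $g_e$ is this maximum if it is positive, and $0$ otherwise.
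\item[2)] Choose $\rho\in\mathcal R(t)$ that maximizes $\sum_e\rho_eg_e$.
\item[3)] Over each link $e$ with $g_e>0$, send $\rho_e$ units with destination~$c_e$.
\end{enumerate}
If $g_e>0$ then $x_{u,c_e}>\Delta$, so there is enough data to send.
Without the margin, these are the weights of the Max-Weight protocol with exponent~$\alpha$, as in~\cite{LJA}.

In $\DF$, item~2) is omitted: each link with $g_e>0$ attempts to send one $c_e$-packet.
This rule is local, under the usual assumption that the tail of a link can read the queue lengths at its head.
It has the same effect as the general rule when $\mathcal R(t)$ consists of the single vector $(1-w_e(t))_e$.
By Lemma~\ref{lem:load}, the adversary is then $(r,\beta,1)$-bounded.

\subsection{Separating long queues from short ones}

The obstacle to a drift argument is explained in~\cite{LJA}.
The links near the long queues may be down, while activity at the short queues keeps raising the potential.
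We use a potential that counts only a set of long queues, chosen so that there is always a gap between these and all the others.

Fix an execution against an $(r,\beta,\rho_0)$-bounded adversary, and put
\[
\eta=\frac{\varepsilon}{3n},\qquad \gamma=\exp(3\eta),\qquad h=6\beta\Delta,\qquad R=\frac{8m}{\eta\rho_0}.
\]
As $n\ge2$, we have $\eta\le1/6$.

We again use orders, but now only in the analysis.
When $a$ units with destination $c$ are injected along a path, we place orders for $c$ of size $a\gamma^{j-1}$ on its $j$th link.
In the transmission step of round~$t$, link $e$ serves its pending orders, in any order, up to a total size of $\exp(-2\eta)\rho^*_e(t)$.
Let $P^{\rm out}_{v,c}$ and $P^{\rm in}_{v,c}$ be the sizes of the pending orders for $c$ on the links leaving and entering~$v$.
Define the \emph{corrected length} of a queue by
\[
z_{v,c}=x_{v,c}-P^{\rm out}_{v,c}+\gamma P^{\rm in}_{v,c}.
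\]

\begin{lemma}
\label{lem:corrected}
Injections do not change~$z$.
At the end of a round, the corrected length of a queue is within $h$ of its length, taken either just before or just after the transmission step.
\end{lemma}

\begin{proof}
At the source of a path, $x$ and $P^{\rm out}$ both grow by~$a$.
At the node after its $j$th link, unless it is the destination, $P^{\rm out}$ and $\gamma P^{\rm in}$ both grow by $a\gamma^j$.
This proves the first claim.

A path has at most $n-1$ links, and $r\le\exp(-\varepsilon)=\gamma^{-n}$.
So the orders placed on $e$ during $T$ have total size at most
\[
\gamma^{n-2}I_e(T)\le\exp(-2\eta)\sum_{t\in T}\rho^*_e(t)+3\beta .
\]
Apply this to the interval since $e$ last ended a round with no pending orders.
It follows that at most $3\beta$ is pending on $e$ at the end of any round.
Then $|z_{v,c}-x_{v,c}|\le3\gamma\beta\Delta\le5\beta\Delta$.
A transmission step changes $x_{v,c}$ by at most $\Delta\le\beta\Delta$.
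\end{proof}

\begin{lemma}
\label{lem:gap}
Suppose $x_0\ge0$ is such that
\begin{equation}
\label{eq:margin}
\mu(x)\ge h\quad\text{and}\quad 2\alpha\mu(x)\le\eta\,(x-\mu(x))\qquad\text{for all }x\ge x_0 .
\end{equation}
Then under \textsc{Balance} every queue has length at most $(x_0+h)R^{nk/\alpha}+h$ at the end of every round.
This remains true if arbitrary amounts of data are removed from the queues between rounds.
\end{lemma}

\begin{proof}
By~\eqref{eq:margin}, for $x\ge x_0$ we have
\begin{equation}
\label{eq:ratio}
f^+(x)=\Bigl(1+\frac{2\mu(x)}{x-\mu(x)}\Bigr)^\alpha f^-(x)\le\exp(\eta)f^-(x).
\end{equation}
Let $N\le nk$ be the number of queues.
Define levels $a_j=(x_0+h)R^{(N+1-j)/\alpha}$ for $1\le j\le N+1$, so that $a_j^\alpha=Ra_{j+1}^\alpha$.
Let $F(y)=\max\{y,0\}^{\alpha+1}/(\alpha+1)$ and
\[
\Phi(z)=\max_S\Bigl(\sum_{i\in S}F(z_i)-\sum_{j=1}^{|S|}F(a_j)\Bigr),
\]
where $S$ ranges over all sets of queues, including the empty one.
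Initially $\Phi=0$.
We show that $\Phi$ never increases.
The one-element sets then give $z_i\le a_1$ for every queue~$i$, and Lemma~\ref{lem:corrected} completes the proof.

Injections do not change~$\Phi$, and removals cannot raise it.
Consider a transmission step.
Let $x$ and $z$ be the vectors before it, and let $z'$ be the corrected lengths after it.
Let $S$ attain the maximum in $\Phi(z')$.
If $S$ is empty, then $\Phi(z')=0\le\Phi(z)$, so assume that $j=|S|\ge1$.
Put $\pi_i=F'(z'_i)$ for $i\in S$, and $\pi_i=0$ for all other pairs $i=(v,c)$, including those with $v=c$.
By convexity of~$F$,
\begin{equation}
\label{eq:drift}
\Phi(z')-\Phi(z)\le\sum_{i\in S}\pi_i(z'_i-z_i)=V-W,
\end{equation}
where
\[
V=\sum_{e=(u,v)}\sum_c\sigma_{e,c}\,(\pi_{u,c}-\gamma\pi_{v,c}),\qquad
W=\sum_{e=(u,v):\,g_e>0}\rho_e\,(\pi_{u,c_e}-\pi_{v,c_e}),
\]
and $\sigma_{e,c}$ is the size of the orders for $c$ served by $e$ in this step.
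It remains to prove $V\le W$.

\medskip\noindent\textsf{The gap.}
Neither deleting a queue from $S$ nor adding one improves the maximum.
Hence $z'_i\ge a_j$ for $i\in S$, and $z'_i\le a_{j+1}$ for every other queue.
Put $\theta=a_j^\alpha$.
For $i\in S$, Lemma~\ref{lem:corrected} gives $x_i\ge x_0$ and $|z'_i-x_i|\le h\le\mu(x_i)$.
With~\eqref{eq:ratio}, this yields
\begin{equation}
\label{eq:high}
\pi_i\ge\theta,\qquad \exp(-\eta)\pi_i\le f^-(x_i)\le\pi_i\le f^+(x_i)\le\exp(\eta)\pi_i\qquad(i\in S).
\end{equation}
For every pair $i\notin S$ we have $x_i\le\bar x$, where $\bar x=a_{j+1}+h\ge x_0$.
The function $f^+$ is nondecreasing, and $f^+(\bar x)\le\exp(\eta)f^-(\bar x)\le2a_{j+1}^\alpha$.
Therefore
\begin{equation}
\label{eq:low}
f^-(x_i)\le f^+(x_i)\le2\theta/R\qquad(i\notin S).
\end{equation}

\medskip\noindent\textsf{The transmissions.}
Let $M=\sum_e\rho_eg_e$.
Take a link $e=(u,v)$ with $g_e>0$, and let $c=c_e$.
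If $(u,c)\in S$, then $\pi_{u,c}-\pi_{v,c}\ge f^-(x_{u,c})-f^+(x_{v,c})=g_e$.
If $(u,c)\notin S$, then $f^+(x_{v,c})<f^-(x_{u,c})\le2\theta/R<\theta$, so $(v,c)\notin S$ as well.
In this case $\pi_{u,c}-\pi_{v,c}=0$ and $g_e\le2\theta/R$.
Summing over the links gives
\begin{equation}
\label{eq:W}
W\ge0\qquad\text{and}\qquad W\ge M-2m\theta/R .
\end{equation}

\medskip\noindent\textsf{The orders.}
For $e=(u,v)$, let $q_e$ be the maximum of $0$ and the numbers $\pi_{u,c}-\gamma\pi_{v,c}$, over the destinations $c$ for which $e$ is usable.
Orders are placed only on usable links, so $V\le\exp(-2\eta)\sum_e\rho^*_eq_e$.
If this sum is zero, then $V\le0\le W$, as required.

Suppose $q_e>0$, with the maximum attained at~$c$.
Then $(u,c)\in S$, and~\eqref{eq:high} and~\eqref{eq:low} give
\begin{align*}
g_e&\ge\exp(-\eta)\pi_{u,c}-\exp(\eta)\pi_{v,c}-2\theta/R\\
&=\exp(-2\eta)q_e+\bigl(\exp(-\eta)-\exp(-2\eta)\bigr)\pi_{u,c}-2\theta/R
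\ \ge\ \exp(-2\eta)q_e+\eta\theta/4 .
\end{align*}
Here we used $\exp(-\eta)-\exp(-2\eta)\ge\eta/2$ and $R\ge8/\eta$.
If $\sum_e\rho^*_eq_e>0$, then some link has $q_e>0$ and $\rho^*_e\ge\rho_0$.
By the choice of~$\rho$,
\[
M\ge\sum_e\rho^*_eg_e\ge V+\rho_0\eta\theta/4=V+2m\theta/R .
\]
Now~\eqref{eq:W} gives $W\ge V$, and~\eqref{eq:drift} shows that $\Phi$ does not increase.
\end{proof}

The factor $R^{nk/\alpha}$ is exponential when $\alpha$ is a constant.
It becomes polynomial when $\alpha$ grows with the number of queues.

\begin{theorem}
\label{thm:balance}
Consider any network and any $(r,\beta,\rho_0)$-bounded adversary with $\varepsilon=1-r>0$.
This includes every adversary in $\DF$ with $r<1$, for $\rho_0=1$.
Under \textsc{Balance}, at the end of every round each of the at most $nk$ queues has length
\begin{enumerate}
\item[(a)] $\displaystyle O\Bigl(\frac{\beta\Delta n^2k}{\varepsilon}\log\frac{mn}{\varepsilon\rho_0}\Bigr)$, for $\alpha=\lceil nk\ln R\rceil$ and $\mu(x)=h$;
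\item[(b)] $\displaystyle O\Bigl(\Bigl(\beta^2\Delta^2+\frac{n^4k^2}{\varepsilon^2}\Bigr)\frac{mn}{\varepsilon\rho_0}\Bigr)$, for $\alpha=nk$ and $\mu(x)=\Delta+\sqrt x$.
\end{enumerate}
The parameters in~(b) do not depend on the adversary.
\end{theorem}

\begin{proof}
In~(a), condition~\eqref{eq:margin} holds with $x_0=h+2\alpha h/\eta$, and $R^{nk/\alpha}<3$.
In~(b), take $x_0=h^2+(8\alpha/\eta)^2$.
For $x\ge x_0$ we have $h\le\mu(x)\le2\sqrt x\le x/2$ and $2\alpha\mu(x)\le4\alpha\sqrt x\le\eta x/2$, so~\eqref{eq:margin} holds.
Here $R^{nk/\alpha}=R$.
Both bounds follow from Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Wireless networks and delivery times}

We recall the $(\omega,\epsilon)$-adversary of~\cite[Definition~1]{LJA}, taking each destination to be a single node.
It presents sets of rate vectors, whose nonzero entries we scale to lie in $[\rho_0,1]$.
There must be a fractional schedule, with rate vectors $\rho^*(t)$ from these sets, that delivers a fraction $1-\epsilon/2$ of each packet within $\omega$ rounds.
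Time is partitioned into windows of $\omega$ rounds, and in each window this schedule uses at most a fraction $1-\epsilon$ of the total rate it assigns to each link.

\begin{corollary}
\label{cor:wireless}
Against every $(\omega,\epsilon)$-adversary with $0<\epsilon<1$ and compact rate sets, \textsc{Balance}, tuned to $\omega$, $\epsilon$ and~$\rho_0$, keeps each queue of length $O\bigl(\omega\Delta n^2k\,\epsilon^{-1}\log(mn/(\epsilon\rho_0))\bigr)$.
\end{corollary}

\begin{proof}
Decompose the delivered part of each packet into paths, erase cycles, and scale up to the whole packet.
The packets injected during $T$ move within windows that contain at most $3\omega$ rounds outside~$T$.
Hence
\[
I_e(T)\le\frac{1-\epsilon}{1-\epsilon/2}\Bigl(\sum_{t\in T}\rho^*_e(t)+3\omega\Bigr).
\]
So the adversary is $(1-\epsilon/2,3\omega,\rho_0)$-bounded, and Theorem~\ref{thm:balance}(a) applies.
\end{proof}

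As with Max-Weight, choosing $\rho$ under interference is a global optimization, and we make no claim about its running time.
Some dependence on $\rho_0$ is unavoidable, since no protocol is stable when nonzero rates can approach zero~\cite{AZ05}.

We return to $\DF$.
A balancing protocol may leave packets in short queues forever.
As in~\cite{AKOR}, spare capacity can be used to deliver them.

\begin{corollary}
\label{cor:latency}
In $\DF$ with $r<1$, there is a local path-blind protocol, depending on $r$ and~$\beta$, whose backlog is at most $Q=O(\beta\Delta n^3k^2\varepsilon^{-1}\log(mn/\varepsilon))$.
If no link is stalled in more than $\tau$ consecutive rounds, it delivers every packet within $O((\tau+1)n^3kQ/\varepsilon)$ rounds.
\end{corollary}

\begin{proof}
For each queue $(v,c)$ with $c$ reachable from~$v$, fix a simple path from $v$ to~$c$, called a \emph{lane}.
Give the lane a buffer for one packet at each of its nodes other than~$c$.
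Between rounds, if the first buffer is empty, it takes the oldest packet of the queue, with ties broken by a fixed order on packets.

Each link counts its unstalled rounds and reserves every $\lceil2/\varepsilon\rceil$th one.
It gives its reserved rounds cyclically to the lanes through it.
In such a round, it forwards the lane's packet if the next buffer is empty or the next node is the destination.
In the remaining rounds it runs \textsc{Balance}, never sending the oldest packet of a queue.
This is possible because a queue that sends has more than $\Delta$ packets.

An interval $T$ has at least $(1-\varepsilon/2)U_e(T)-1$ unstalled rounds that are not reserved.
As $r\le(1-\varepsilon/2)^2$, \textsc{Balance} faces a $(1-\varepsilon/2,\beta+1,1)$-bounded adversary.
The lanes only remove packets from the queues, which Lemma~\ref{lem:gap} permits, and they hold at most $n^2k$ packets.
With the parameters of Theorem~\ref{thm:balance}(a), this gives the bound~$Q$.
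At most $m(\beta+1)$ packets are injected in a round, so we may take $Q$ to hold after injection steps too.

Let $H=(\tau+1)nk\lceil2/\varepsilon\rceil$.
The foremost packet of a lane advances at least once in any $H$ rounds, so a packet in a lane is delivered within $n^2H$ rounds.
The oldest packet outside the lanes stays in its queue, and thus enters a lane within $n^2H+1$ rounds.
A new packet has fewer than $Q$ older ones, so it is delivered within $(Q+1)(n^2H+1)$ rounds.
\end{proof}

\section{The cost of not seeing the paths}
\label{sec:blind}

The bounds of Theorem~\ref{thm:exchange} stay finite as $r$ tends to~$1$, and those of Theorem~\ref{thm:balance} do not.
We show that this is inherent in path-blind routing.
We assign prices to packets and let the prices follow a random walk.
The hidden paths depend on the next step of the walk, which the protocol cannot predict.

Throughout this section, $\ell\ge4$ is an integer, $D=2^\ell$, and $0\le\varepsilon\le1/(4000\,\ell D)$.

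\paragraph{Registers and equations.}

A \emph{state} is an integer $j$ with $0\le j<D$ and binary digits $j_0,\dots,j_{\ell-1}$.
There are \emph{registers} $C_0,\dots,C_{3\ell}$ and $A_1,\dots,A_{3\ell}$, and $A_0$ is another name for~$C_0$.
Their values in state $j$ are
\[
C_i(j)=2^i,\qquad
A_i(j)=\begin{cases}2^i+(j\bmod2^i)&\text{for }i\le\ell,\\ 2^{i-\ell}(D+j)&\text{for }i\ge\ell.\end{cases}
\]
We use the following equations of the form $Z=X+Y$, each said to have \emph{level}~$i$:
\begin{align*}
C_{i+1}&=C_i+C_i&&(0\le i<3\ell),\\
A_{i+1}&=A_i+A_i&&(\ell\le i<3\ell),\\
A_{i+1}&=A_i+C_{i+a}&&(0\le i<\ell,\ a\in\{0,1\}).
\end{align*}
The first two kinds are true in every state, and the third is true in state $j$ exactly when $a=j_i$.
So $6\ell$ equations are true in each state.
Each register occurs in at most four equations.

We regard formal sums of registers as integer vectors, and associate with an equation $g$ the vector $v_g=Z-X-Y$.
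Let $H_j$ be the multiset consisting of $0$ and the numbers $i+j_i$ for $0\le i<\ell$.
Then $\sum_{s\in H_j}2^s=D+j$.
Define
\[
u_j=A_{3\ell}-\sum_{s\in H_j}C_{s+2\ell}.
\]
Its coefficients have absolute value at most~$2$, and its value in a state $j'$ is $D^2(j'-j)$.

\begin{lemma}
\label{lem:identity}
We have $u_j=\sum_g\lambda_gv_g$, summed over the equations true in state~$j$, with integer coefficients such that $|\lambda_g|\le D^3/2^i$ when $g$ has level~$i$.
\end{lemma}

\begin{proof}
Write
\[
u_j=(A_{3\ell}-D^2A_\ell)+D^2\sum_{i<\ell}(A_{i+1}-A_i-C_{i+j_i})-\sum_{s\in H_j}(C_{s+2\ell}-D^2C_s).
\]
The first term equals $\sum_{i=\ell}^{3\ell-1}2^{3\ell-1-i}(A_{i+1}-2A_i)$.
In the second, $D^2\le D^3/2^i$.
In the third, $C_{s+2\ell}-D^2C_s=\sum_{i=s}^{s+2\ell-1}2^{s+2\ell-1-i}(C_{i+1}-2C_i)$.
The total coefficient of $C_{i+1}-2C_i$ thus has absolute value at most $2^{2\ell-1-i}(D+j)\le D^3/2^i$.
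\end{proof}

\paragraph{The network and its prices.}

There are two destinations $c_1$ and~$c_2$, with no outgoing links.
Each register is a node, with an \emph{exit} link to~$c_1$.
Each equation $Z=X+Y$ has three private nodes $P,S,O$ and eight private links
\[
Z\to P,\quad P\to X,\quad S\to P,\quad Y\to S,\quad S\to O,\quad O\to c_1,\quad O\to c_2,\quad X\to c_2 .
\]
The network has $O(\ell)$ links.
The \emph{price} of a packet is given by the table below, in which registers stand for their values in the current state.
\[
\begin{array}{l|cccc}
\text{location}&\text{any register }X&P&S&O\\ \hline
c_1\text{-packet}&X&X+Y&Y&0\\
c_2\text{-packet}&0&Y&Y&0
\end{array}
\]
Let $\Psi$ be the total price of the packets in the network.
Prices at the nodes of an equation of level~$i$ are at most $2^{i+2}$ in every state.
In particular, all prices are at most $2D^3$.

A \emph{trade} of an equation takes five rounds.
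In each of the first two, exactly its eight private links are open, and the adversary injects a $c_2$-packet at~$S$, a $c_1$-packet at~$Z$ and a $c_1$-packet at~$Y$.
In the last three, the exits of $X$, $Y$ and $Z$ are opened, one per round.

\begin{lemma}
\label{lem:trade}
A trade of an equation that is true in the current state does not decrease~$\Psi$.
\end{lemma}

\begin{proof}
Each of the first two rounds injects packets of total price $Z+2Y$.
A transmission over $P\to X$ or $S\to O$ lowers $\Psi$ by~$Y$.
One over any other private link does not lower it; recall that $X\to c_2$ is usable only for~$c_2$.
So these two rounds raise $\Psi$ by at least~$2Z$.
The last three lower it by at most $X+Y+Z=2Z$.
\end{proof}

\paragraph{The adversary.}

The initial state is $D/2$.
The adversary runs $D^2/16$ phases, but stops early if the state reaches $0$ or $D-1$.
Each phase has an independent uniform sign $\sigma\in\{-1,1\}$, drawn in advance.
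A phase that starts in state $j$ has three parts.
\begin{enumerate}
\item[1)] For $s=1,\dots,D^3$, trade each equation $g$ with $\lfloor s|\lambda_g|/D^3\rfloor>\lfloor(s-1)|\lambda_g|/D^3\rfloor$, for the coefficients of Lemma~\ref{lem:identity}. In total, $g$ is traded $|\lambda_g|$ times.
\item[2)] Change the state to $j+\sigma$.
\item[3)] For each register, let $a$ be its coefficient in $\sigma u_j$. If $a>0$, inject $a$ packets for $c_1$ there, with all links closed. If $a<0$, open only its exit for $|a|$ rounds.
\end{enumerate}
We call these openings of links \emph{regular}.
Right after the $i$th regular opening of a link, the adversary inserts $\lfloor i/r\rfloor-\lfloor(i-1)/r\rfloor-1$ \emph{extra} rounds, in which only this link is open and nothing is injected.
Notifications are immediate.

\begin{lemma}
\label{lem:hidden}
There is an absolute constant $b_0$ such that, for every choice of the signs, the packets can be given paths that satisfy~\eqref{eq:open} with $b=b_0$.
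\end{lemma}

\begin{proof}
The three packets injected in one round of a trade can be given either of two sets of paths:
\[
\begin{array}{lll}
S\to O\to c_2,\quad& Z\to P\to X\to c_1,\quad& Y\to c_1;\\
S\to P\to X\to c_2,\quad& Z\to c_1,\quad& Y\to S\to O\to c_1 .
\end{array}
\]
Each set uses every private link at most once, in a round in which it is open.
The \emph{debt} of a register is the number of paths assigned so far through its exit, minus the number of regular openings of that exit.
A trade of $g$ changes the vector of debts by $-v_g$ if the first set is used twice, and by $v_g$ if the second is used twice.

In part~1), choose the change $-\sigma\,\mathrm{sign}(\lambda_g)v_g$ for each trade of~$g$.
These changes add up to $-\sigma u_j$.
In part~3), give each packet the exit as its path, so that the debts change by $\sigma u_j$.
Thus all debts are zero between phases.
During step $s$ of part~1), the number of completed trades of $g$ is within $2$ of $s|\lambda_g|/D^3$.
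A register occurs in at most four equations, so its debt is within a constant of its coefficient in $-\sigma(s/D^3)u_j$.
Hence all debts are always bounded by an absolute constant.

It follows that $I_e(T)\le a+O(1)$ for every link~$e$, where $a$ is the number of its regular openings in~$T$.
If $a\ge1$ and these openings are numbered $i+1,\dots,i+a$, then $e$ is open in at least $\lfloor(i+a-1)/r\rfloor-\lfloor i/r\rfloor+1\ge(a-1)/r$ rounds of~$T$.
This gives~\eqref{eq:open}.
\end{proof}

\begin{theorem}
\label{thm:blind}
For every $\ell\ge4$ there is a network with two destinations and $O(\ell)$ links with the following property.
Let $0\le1-r\le1/(4000\,\ell2^\ell)$, $b\ge b_0$ and $\delta\ge1$.
For every online path-blind protocol, even a centralized and randomized one, some oblivious adversary in $\DF$ forces expected backlog at least $2^\ell/66$.
\end{theorem}

\begin{proof}
We use the adversary above, which is admissible by Lemma~\ref{lem:hidden}.
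Let $\phi$ be the number of phases, and let $Q$ be the backlog up to the end of the last one.
By Kolmogorov's inequality, the walk stops early with probability at most $(D^2/16)/(D/2-1)^2<1/3$.
Hence $\mathbb E\phi\ge D^2/24$.
We account for all changes of~$\Psi$.

The regular rounds of part~1) do not lower $\Psi$ in total, by Lemma~\ref{lem:trade}.
Those of part~3) raise it by at least the value of $\sigma u_j$ in state $j+\sigma$, which is~$D^2$.

Before part~2), nothing that a path-blind protocol has seen depends on the sign of the current phase.
Each price is an affine function of~$j$, plus at most one term $j\bmod2^i$ with $i<\ell$, which lies in $[0,D)$.
So, conditioned on the execution so far, the expected change in the price of each packet is at least~$-D$.
Over all phases, the expected change of $\Psi$ in part~2) is at least $-(D^3/16)\,\mathbb EQ$.

It remains to count the extra rounds.
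Let the \emph{cost} of a link be the largest price at its tail over all states.
An extra round lowers $\Psi$ by at most the cost of its link.
A link with $a$ regular openings has at most $a(1/r-1)\le2\varepsilon a$ extra ones.
A trade of level $i$ has $19$ regular openings, each of cost at most $2^{i+2}$.
By Lemma~\ref{lem:identity}, the regular openings of one phase cost at most
\[
6\ell\cdot76D^3+(\ell+2)\cdot2D^3\le500\,\ell D^3 .
\]
So the extra rounds lower $\Psi$ by at most $1000\,\varepsilon\ell D^3\phi\le D^2\phi/4$ in total.

Initially $\Psi=0$, and at the end $\Psi\le2D^3Q$.
Therefore
\[
2D^3\,\mathbb EQ\ \ge\ \frac34D^2\,\mathbb E\phi-\frac{D^3}{16}\,\mathbb EQ\ \ge\ \frac{D^4}{32}-\frac{D^3}{16}\,\mathbb EQ,
\]
which gives $\mathbb EQ\ge D/66$.
Some fixed choice of the signs does at least as well as the average.
\end{proof}

For small $\varepsilon>0$, take the largest $\ell$ that the theorem allows.
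The network then has $O(\log(1/\varepsilon))$ links, and the backlog is $\Omega(1/(\varepsilon\log(1/\varepsilon)))$.
So no path-blind protocol has backlog $\mathrm{poly}(n,m,\beta)\,\varepsilon^{-a}$ on all networks for a constant $a<1$, and the exponent of $1/\varepsilon$ in Theorem~\ref{thm:balance}(a) is optimal.
The case $r=1$ shows that Theorem~\ref{thm:exchange} needs its access to the paths.

\section{Conclusion}

We studied the memory needed for stable routing when links may stall for arbitrarily long and injections are limited by delayed per-link feedback.
Along fixed paths it is exponential in the worst case.
With re-routing it is polynomial, for all $r\le1$ if the protocol sees the paths, and for $r<1$ if it does not.
In the second case the best dependence on $1/(1-r)$ is linear, up to logarithmic factors, and the upper bound extends to networks with interference.

We do not know whether the additional factor $m$ in Theorem~\ref{thm:exchange}(b) is necessary, or what the best powers of $n$ and $k$ are for path-blind protocols.
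It is also open whether re-routing gives polynomial delivery times at $r=1$ when runs of stalls have bounded length.

\end{document}
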